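\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fstar}{f^{\star}}
\newcommand{\fQ}{\widehat{f}_{Q}}
\newcommand{\Rhat}{\widehat{\cR}_{\rS}}
\newcommand{\Psihat}{\widehat{\Psi}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\shat}{\widehat{s}}
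\newcommand{\Amini}{\cA_{\mathrm{mini}}}
\newcommand{\Aexp}{\cA_{\mathrm{exp}}}
\newcommand{\fmini}{f_{\mathrm{mini}}}
\newcommand{\fexp}{f_{\mathrm{exp}}}
\newcommand{\pimini}{\pi_{\mathrm{mini}}}
\newcommand{\piexp}{\pi_{\mathrm{exp}}}
\newcommand{\Qbob}{\widehat{f}_{\mathrm{QBOB}}}

\title{A Short Proof that $Q$-Aggregation Reconciles\\ Universal and Uniform Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit model selection aggregation with squared loss and bounded responses. H{\o}gsgaard, Rebeschini, and Wegel recently proved that $Q$-aggregation, which has minimax optimal tails, also has the optimal universal rate: on every fixed problem with a finite dictionary, its excess risk is positive only with exponentially small probability. We give a one-page proof that uses one derivative of the empirical objective, a Chernoff bound, and a union bound over pairs of dictionary elements. The outcome is a single explicit tail inequality. At level zero it is the universal guarantee, and at positive levels it is the minimax guarantee, so the latter no longer has to be quoted. We also shorten the proofs of the same authors' lower and upper bounds on the trade-off for infinite classes.
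\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{model selection aggregation}, a learner receives a dictionary $\cF$ of functions $\cX\to[0,1]$ and a sample $\rS=(X_i,Y_i)_{i=1}^n\sim P^n$, where $P$ is an unknown distribution on $\cX\times[0,1]$. Its predictor $\widehat f$ is judged by the excess risk
\[
\cE_{(P,\cF)}(\widehat f)=\cR_P(\widehat f)-\inf_{f\in\cF}\cR_P(f),
\qquad\text{where}\quad
\cR_P(f)=\EE_{(X,Y)\sim P}\big[(f(X)-Y)^2\big].
\]

There are two benchmarks for a dictionary of size $M$. The \emph{uniform} benchmark takes the worst problem at each sample size. The optimal excess risk at confidence $1-\delta$ is then of order $\log(M/\delta)/n$, and reaching it requires predicting outside $\cF$ \cite{tsybakov,audibert}. The \emph{universal} benchmark fixes the problem and lets $n$ grow \cite{bousquet}. Here empirical risk minimization over $\cF$ is already optimal, since it misses the best elements of $\cF$ only with exponentially small probability.

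H{\o}gsgaard, Rebeschini, and Wegel \cite{hrw} showed that the $Q$-aggregation estimator meets both benchmarks, while many other standard estimators do not. The two halves of their result come from unrelated arguments. The uniform half is a theorem of Lecu\'e and Rigollet \cite{lr}, proved by symmetrization and contraction. The universal half rests on a perturbation analysis of a quadratic program. This suggests the following question.

\begin{quote}
\centering
\textbf{Question:} \emph{Does one elementary inequality account for both guarantees?}
\end{quote}

We show that it does. The negative quadratic term that gives $Q$-aggregation its fast uniform rate also forces the exponential universal rate.

\subsection{Definitions and Preliminaries}

We use the terminology of \cite{hrw}. Let $\cM$ be the set of measurable functions $\cX\to[0,1]$, and let $\Theta_M$ be the set of problems $(P,\cF)$ with $\cF\subset\cM$ and $|\cF|\le M$. Algorithms are deterministic, know $\cF$, and return elements of $\cM$. For $\rho$ in the probability simplex $\triangle_M$, put $f_\rho=\sum_j\rho_jf_j$. For a function $h$ of $(X,Y)$, we write $Ph$ for its integral under $P$, with the sample held fixed, and $P_nh=\frac1n\sum_{i=1}^nh(X_i,Y_i)$. The empirical risk is $\Rhat(f)=P_n(f-Y)^2$.

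\paragraph{Uniform Learning.} In the first notion, the constants are the same for all problems.

\begin{definition}\label{def:uniform}
An algorithm $\cA$ is \emph{minimax optimal along the tail} for finite dictionaries if, for some universal constants $C,c>0$,
\[
\PP\big(\cE_{(P,\cF)}(\cA(\rS))>C\log(M/\delta)/n\big)\le\delta
\]
whenever $M,n\in\NN$, $\delta\in(0,c)$, and $(P,\cF)\in\Theta_M$.
\end{definition}

\paragraph{Universal Learning.} In the second notion, they depend on the problem.

\begin{definition}\label{def:universal}
An algorithm $\cA$ achieves \emph{zero excess risk with exponential probability} on a set $\Theta$ of problems if each $(P,\cF)\in\Theta$ admits constants $C,c>0$ with
\[
\PP\big(\cE_{(P,\cF)}(\cA(\rS))>0\big)\le Ce^{-cn}\qquad\text{for all }n\in\NN.
\]
\end{definition}

\subsection{Summary of Main Results}

Our main contribution is a new proof of the following theorem, which is Theorem~5 of \cite{hrw} together with its minimax companion from \cite{lr}.

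\begin{theorem*}[Consequence of Theorem~\ref{thm:main}]
On finite dictionaries, $Q$-aggregation with the uniform prior satisfies both Definition~\ref{def:uniform} and Definition~\ref{def:universal}.
\end{theorem*}

The only earlier proof of the universal half that we know of is in \cite[Appendix~C]{hrw} and consists of six lemmas. It compares the Karush--Kuhn--Tucker systems of the empirical and population objectives to show that their minimizers are close. It then distinguishes two cases according to the population minimum, and in one of them treats three types of coordinates separately.

The proof in Section~\ref{sec:finite} needs neither the population program nor any convergence of the estimator. It bounds the excess risk by the maximum of $M^2$ sample means, each of which either vanishes or has negative expectation. It quotes no earlier result, and its constants are explicit.

For infinite classes, \cite[Theorems~11 and~12]{hrw} show that the two guarantees can be incompatible and determine the trade-off between them. Section~\ref{sec:infinite} recovers both theorems. The proofs there are streamlined versions of the original ones, and Section~\ref{sec:finite} does not depend on them.

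\subsection{Related Work and Background}

\paragraph{Model Selection Aggregation and Uniform Learning.}
Tsybakov \cite{tsybakov} determined the optimal rate of aggregation, and Audibert's star estimator \cite{audibert} attains it in deviation. $Q$-aggregation was analyzed for fixed design in \cite{rigollet,drz} and for random design in \cite{lr}. Localized bounds for a variant with an entropy penalty appear in \cite{mvz}. The use of a negative quadratic term, or \emph{offset}, to absorb fluctuations is developed in general form in \cite{lrs,krv}.

\paragraph{Offsets and Vertices of the Simplex.}
The closest argument to ours is due to Bellec; see the proofs of \cite[Theorem~3.1]{bellec17} for density estimation and \cite[Proposition~3.2]{bellec18} for fixed design. He derives the offset $\frac12\sum_j\rho_j\|f_j-\fstar\|^2$ from optimality of the weights $\rho$. The remaining error is affine in $\rho$, so he bounds it by its largest value at a vertex. We follow this scheme.

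As noted in \cite[Section~3.4]{bellec17}, the error becomes quadratic in $\rho$ when the design is random and unknown, and this is where \cite{lr} uses contraction. We instead bound the quadratic form by its largest entry, a device familiar from convex aggregation \cite{jn}. What we add is a choice of matrix whose whole $j$th row carries the factor $f_j-\fstar$, and the observation that the resulting bound remains exponentially small at level zero. For two functions, this factorization already appears in \cite[Appendix~F]{hrw}, where it is used for the trade-off theorem.

\paragraph{Universal Learning Theory.}
Exponential learning curves were studied in \cite{schuurmans}, and the general framework is due to \cite{bousquet}. It was extended to realizable regression in \cite{attias} and to agnostic classification in \cite{hm}. The hypothesis of Theorem~\ref{thm:lower} below is the regression analogue, introduced in \cite{hrw}, of the eluder sequences used in \cite{hm}.

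\section{Finite Hypothesis Spaces}\label{sec:finite}

\subsection{\texorpdfstring{$Q$}{Q}-aggregation}

Let $\cF=\{f_1,\dots,f_M\}$. The $Q$-aggregation estimator is $\fQ=f_{\rhohat}$, where
\begin{equation}\label{eq:Q}
\rhohat\in\operatorname*{arg\,min}_{\rho\in\triangle_M}\Psihat(\rho),
\qquad
\Psihat(\rho)=\frac12\Rhat(f_\rho)+\frac12\sum_{j=1}^M\rho_j\Rhat(f_j),
\end{equation}
and ties are broken by any measurable rule. This is the estimator of \cite[Theorem~5]{hrw}: with the uniform prior and their choice $\phi\equiv1$, the prior penalty is constant.

\begin{theorem}\label{thm:main}
Let $P$ be any distribution on $\cX\times[0,1]$, let $\fstar$ minimize $\cR_P$ over $\cF$, and put $d_j=\|f_j-\fstar\|_{L_2(P_X)}$. For all $n\in\NN$ and $t\ge0$,
\begin{equation}\label{eq:main}
\PP\big(\cE_{(P,\cF)}(\fQ)>t\big)\le M\sum_{j:\,d_j>0}\exp\Big(-\frac{nt}{16}-\frac{nd_j^2}{64}\Big).
\end{equation}
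\end{theorem}

Let $d_{\min}$ be the smallest positive $d_j$, or $1$ if there is none. Taking $t=0$ and $t=16\log(M^2/\delta)/n$ in \eqref{eq:main} gives, for all $n\in\NN$ and $\delta\in(0,1)$,
\[
\PP\big(\cE_{(P,\cF)}(\fQ)>0\big)\le M^2e^{-nd_{\min}^2/64}
\qquad\text{and}\qquad
\PP\Big(\cE_{(P,\cF)}(\fQ)>\frac{32\log(M/\delta)}{n}\Big)\le\delta .
\]
These are the guarantees of Definitions~\ref{def:universal} and~\ref{def:uniform}, respectively.

\begin{remark}
The bound involves no gap between risks, and neither $\fstar$ nor $\rhohat$ has to be unique. The order $nd_{\min}^2$ of the exponent cannot be improved in general, by the usual two-point argument (cf.\ \cite[Lemma~3]{hrw}). Let $X\sim\operatorname{Bernoulli}(d^2)$ with $0<d^2\le1/2$, let $\cF=\{x\mapsto0,\ x\mapsto x\}$, and let $Y=0$ or $Y=X$. Then $d_{\min}=d$. With probability $(1-d^2)^n\ge e^{-2nd^2}$ every observation equals $(0,0)$, and on that sample any algorithm has positive excess risk under one of the two labelings.
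\end{remark}

\paragraph{Proof Outline.}
Moving $\rhohat$ toward the vertex of $\fstar$ cannot decrease $\Psihat$. This one inequality bounds the excess risk by a weighted average, over pairs $(j,k)$, of a centered sample mean minus $d_j^2/2$. The summands of that sample mean have variance at most $4d_j^2$, so each term is either zero or negative with exponentially high probability.

\subsection{Proof of Theorem~\ref{thm:main}}

We need one standard Bernstein-type bound (cf.\ \cite[Proposition~1]{lr}). Its proof follows that of the theorem.

\begin{lemma}\label{lem:chernoff}
Let $W$ be a fixed function of $(X,Y)$ with $|W|\le2$ and $PW^2\le4d^2$. For every $u\in\RR$,
\[
\PP\Big((P-P_n)W-\frac{d^2}{2}\ge u\Big)\le\exp\Big(-\frac{nu}{16}-\frac{nd^2}{64}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\xi=Y-\fstar$ and $g_j=f_j-\fstar$, and define the fixed functions
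\[
W_{jk}=g_j\Big(g_k+\frac{g_j}{2}-2\xi\Big)=g_j\Big(f_k+\frac{f_j+\fstar}{2}-2Y\Big).
\]
The second expression shows that $|W_{jk}|\le2|g_j|$. With $g=\fQ-\fstar=\sum_j\rhohat_jg_j$, the first gives
\begin{equation}\label{eq:identity}
\sum_{j,k}\rhohat_j\rhohat_kW_{jk}=g^2-2\xi g+\frac12\sum_j\rhohat_jg_j^2 .
\end{equation}

For any function $h$, the squared loss of $\fstar+h$ minus that of $\fstar$ equals $h^2-2\xi h$. Hence, if $e^\star$ is the vertex of $\triangle_M$ corresponding to $\fstar$, then for $s\in[0,1]$,
\begin{equation}\label{eq:segment}
\Psihat\big((1-s)e^\star+s\rhohat\big)=\Rhat(\fstar)+P_n\Big[\frac{s^2}{2}g^2-2s\xi g+\frac s2\sum_j\rhohat_jg_j^2\Big].
\end{equation}
This is minimized at $s=1$, so its derivative there is at most zero. By \eqref{eq:identity}, this says that
\[
\sum_{j,k}\rhohat_j\rhohat_kP_nW_{jk}\le0 .
\]
Since $\cE_{(P,\cF)}(\fQ)=P(g^2-2\xi g)$, integrating \eqref{eq:identity} under $P$ and subtracting this nonpositive sum yields
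\begin{equation}\label{eq:max}
\cE_{(P,\cF)}(\fQ)
=\sum_{j,k}\rhohat_j\rhohat_k\Big(PW_{jk}-\frac{d_j^2}{2}\Big)
\le\max_{j,k}\Big\{(P-P_n)W_{jk}-\frac{d_j^2}{2}\Big\}.
\end{equation}

If $d_j=0$, then $W_{jk}=0$ almost surely, so the term $(j,k)$ in the maximum is zero and does not exceed $t\ge0$. Lemma~\ref{lem:chernoff} with $d=d_j$ and $u=t$, and a union bound over the remaining pairs, give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chernoff}]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
Pe^{-W/16}\le1-\frac{PW}{16}+\frac{d^2}{64}\le\exp\Big(-\frac{PW}{16}+\frac{d^2}{64}\Big).
\]
By independence, $\EE\exp\big(n(P-P_n)W/16\big)\le e^{nd^2/64}$. Markov's inequality now bounds the probability by $\exp(nd^2/64-nd^2/32-nu/16)$.
\end{proof}

\section{Best of Both Worlds for Infinite Hypothesis Classes}\label{sec:infinite}

We now fix a class $\cF\subseteq\cM$ of any size and a family $\cP$ of distributions, and abbreviate $\cE_P=\cE_{(P,\cF)}$. Following \cite{hrw}, this setting is \emph{learnable in both worlds} if two algorithms exist. The first, $\Aexp$, achieves zero excess risk with exponential probability on $\{(P,\cF):P\in\cP\}$. The second, $\Amini$, satisfies
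\begin{equation}\label{eq:mini}
\PP\big(\cE_P(\Amini(\rS))>r_n(\delta)\big)\le\delta
\qquad\text{for all }P\in\cP,\ n\in\NN,\ \delta\in(0,c_0).
\end{equation}
Here $c_0\in(0,1]$ is a constant, and $r_n(\delta)$ is a constant multiple of the minimax rate over $\cP$, which is required to vanish as $n\to\infty$.

\subsection{An Impossibility Result}

The existence of both algorithms does not imply that one algorithm has both guarantees.

\begin{theorem}[cf.\ Theorem~11 in \cite{hrw}]\label{thm:lower}
Let $\gamma\in(0,1]$ and $\eps\in(0,1/2]$. Suppose that the distinct points $x_1,x_2,\dots,z_1,z_2,\ldots\in\cX$, the labels $y_i\in[\eps,1-\eps]$, and the functions $f_j\in\cF$ satisfy
\[
f_j(x_i)=y_i\ \text{ for all }i<j
\qquad\text{and}\qquad
|f_j(x_j)-y_j|\ge\gamma\ \text{ for all }j .
\]
Then there are a family $\cP$ and a member $P_\infty\in\cP$ with the following properties.
\begin{enumerate}
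\item Some algorithm achieves zero excess risk with exponential probability on $\cP$, and another satisfies \eqref{eq:mini} with $r_n(\delta)=\min\{1,2\log(1/\delta)/n\}$ for all $\delta\in(0,1)$.
\item Both rates are optimal. For every algorithm $\cA$, some $P\in\cP$ has $\PP(\cE_P(\cA(\rS))>0)\ge2^{-n-1}$ for infinitely many $n$. Moreover, for every $\cA$, $n$, and $\delta\in(0,1/2)$, some $P\in\cP$ has
\[
\PP_{\rS\sim P^n}\Big(\cE_P(\cA(\rS))>\frac{\gamma^2}{32}\min\Big\{1,\frac{\log(1/(2\delta))}{n}\Big\}\Big)>\delta .
\]
\item For every $\cA$, $n$, and $\varphi\ge4$, at least one of the following holds:
\begin{align*}
\PP_{\rS\sim P_\infty^n}\Big(\cE_{P_\infty}(\cA(\rS))\ge\frac{\gamma^2}{16\varphi}\Big)&\ge\frac12\exp\Big(-2\log(2/\eps)\frac n\varphi\Big),\\
\PP_{\rS\sim P^n}\Big(\cE_P(\cA(\rS))\ge\frac{\gamma^2}{16\varphi}\Big)&>\frac12\quad\text{for some }P\in\cP .
\end{align*}
\end{enumerate}
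\end{theorem}

Parts 1 and 2 give learnability in both worlds at the uniform rate $\min\{1,\log(1/\delta)/n\}$. If $\varphi=\varphi(n)$ varies with $n$, then one alternative in part 3 holds for infinitely many $n$. This implies the dichotomy of \cite[Theorem~11]{hrw}, whose exponent has the larger constant $2+8\log(1/\eps)$. Appendix~\ref{app:lower} contains the proof.

\paragraph{Proof Idea.}
We keep the construction of \cite{hrw}: a geometric distribution, its truncations, and rare points $z_j$ that reveal the truncation level. The change is that we move the removed mass to the last level instead of renormalizing. All distributions can then be generated from one geometric variable, and this coupling replaces most of the computations.

\subsection{Best-of-Both-Worlds \texorpdfstring{$Q$}{Q}-aggregation}

The estimator $\Qbob$ of \cite{hrw} takes independent samples $\rS,\rS'\sim P^n$, a temperature $\beta>0$, and prior weights $\piexp\ge\pimini>0$ that sum to one. It forms the dictionary $\fexp=\Aexp(\rS')$, $\fmini=\Amini(\rS')$ and the corresponding objective \eqref{eq:Q} on $\rS$. It returns $(1-\shat)\fexp+\shat\fmini$, where
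\begin{equation}\label{eq:qbob}
\shat\in\operatorname*{arg\,min}_{s\in[0,1]}\big\{\Psihat(1-s,s)+ws\big\},
\qquad w=\frac\beta n\log\frac{\piexp}{\pimini}.
\end{equation}
We have dropped an additive constant from the prior penalty.

\begin{theorem}[cf.\ Theorem~12 in \cite{hrw}]\label{thm:qbob}
Assume learnability in both worlds, and let $P\in\cP$.
\begin{enumerate}
\item There are $C,c>0$, depending on $P$, such that for all $n\in\NN$,
\[
\PP\big(\cE_P(\Qbob)>0\big)\le(\pimini/\piexp)^{\beta/16}+Ce^{-cn}.
\]
\item For all $n\in\NN$ and $\delta\in(0,c_0)$,
\[
\PP\Big(\cE_P(\Qbob)>r_n(\delta/2)+\frac{\beta\log(\piexp/\pimini)}{n}+\frac{16\log(2/\delta)}{n}\Big)\le\delta .
\]
\end{enumerate}
\end{theorem}

The prior and temperature may depend on $n$. For $\beta\ge8$, these bounds imply those of \cite[Theorem~12]{hrw}, with $r_n$ read as the guarantee of $\Amini$, as in the proof given there. Appendix~\ref{app:qbob} derives both parts from one application of Lemma~\ref{lem:chernoff}.

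\section{Conclusion}

The uniform and universal optimality of $Q$-aggregation both follow from the deterministic inequality \eqref{eq:max}. Half of the offset $d_j^2/2$ pays for the variance, which gives the minimax tail. The other half remains as a margin, which gives the exponential rate.

The argument controls the risk without locating the weights. It therefore does not give the description of their support in \cite[Proposition~4]{hrw}. It also uses that the loss is quadratic, and it would be interesting to find an equally elementary proof for the strongly convex Lipschitz losses of \cite{lr}.

\begin{thebibliography}{99}
\small

\bibitem{attias}
I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi, and G.~Velegkas.
Universal rates for regression: Separations between cut-off and absolute loss.
In \emph{Conference on Learning Theory}, 2024.

\bibitem{audibert}
J.-Y. Audibert.
Progressive mixture rules are deviation suboptimal.
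In \emph{Advances in Neural Information Processing Systems}, 2007.

\bibitem{bellec17}
P.~C. Bellec.
Optimal exponential bounds for aggregation of density estimators.
\emph{Bernoulli}, 23(1):219--248, 2017.

\bibitem{bellec18}
P.~C. Bellec.
Optimal bounds for aggregation of affine estimators.
\emph{Annals of Statistics}, 46(1):30--59, 2018.

\bibitem{bousquet}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff.
A theory of universal learning.
In \emph{Symposium on Theory of Computing}, 2021.

\bibitem{drz}
D.~Dai, P.~Rigollet, and T.~Zhang.
Deviation optimal learning using greedy $Q$-aggregation.
\emph{Annals of Statistics}, 40(3):1878--1905, 2012.

\bibitem{hm}
S.~Hanneke and S.~Moran.
A theory of universal agnostic learning.
arXiv:2601.20961, 2026.

\bibitem{hrw}
M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel.
Reconciling universal and uniform learning with $Q$-aggregation.
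arXiv:2609.05041, 2026.

\bibitem{jn}
A.~Juditsky and A.~Nemirovski.
Functional aggregation for nonparametric regression.
\emph{Annals of Statistics}, 28(3):681--712, 2000.

\bibitem{krv}
V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius.
Exponential tail local Rademacher complexity risk bounds without the Bernstein condition.
arXiv:2202.11461, 2022.

\bibitem{lr}
G.~Lecu\'e and P.~Rigollet.
Optimal learning with $Q$-aggregation.
\emph{Annals of Statistics}, 42(1):211--224, 2014.

\bibitem{lrs}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity.
In \emph{Conference on Learning Theory}, 2015.

\bibitem{mvz}
J.~Mourtada, T.~Va\v{s}kevi\v{c}ius, and N.~Zhivotovskiy.
Local risk bounds for statistical aggregation.
arXiv:2306.17151, 2023.

\bibitem{rigollet}
P.~Rigollet.
Kullback--Leibler aggregation and misspecified generalized linear models.
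\emph{Annals of Statistics}, 40(2):639--665, 2012.

\bibitem{schuurmans}
D.~Schuurmans.
Characterizing rational versus exponential learning curves.
\emph{Journal of Computer and System Sciences}, 55(1):140--160, 1997.

\bibitem{tsybakov}
A.~B. Tsybakov.
Optimal rates of aggregation.
In \emph{Conference on Learning Theory}, 2003.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Construction of the Distributions}

Let $Q_i=\eps\delta_{f_i(x_i)}+(1-\eps)\delta_{b_i}$, where $b_i=(y_i-\eps f_i(x_i))/(1-\eps)\in[0,1]$. This law has mean $y_i$. Let $I$ satisfy $\PP(I=i)=2^{-i}$ for $i\in\NN$, so that $\PP(I\ge j)=2^{1-j}$.

A draw from $P_\infty$ is $(x_I,Y)$ with $Y\sim Q_I$. For $j\in\NN$ and $\omega\in[0,1/2]$, a draw from $P_{j,\omega}$ is the same point if $I<j$. If $I\ge j$, it is $(x_j,f_j(x_j))$ with probability $1-\omega$ and $(z_j,f_j(z_j))$ with probability $\omega$. Put
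\[
\cP=\{P_\infty\}\cup\{P_{j,\omega}:j\in\NN,\ 0<\omega\le1/2\},
\]
and let $I_{\max}$ be the largest of the $n$ copies of $I$ that generate the sample.

The regression function is $f_j$ under $P_{j,\omega}$ and $f_\infty:=\limsup_jf_j$ under $P_\infty$. Also, $\cR_{P_\infty}(f_j)-\cR_{P_\infty}(f_\infty)\le2^{1-j}\to0$. Under each of these distributions, the excess risk is therefore the squared $L_2$ distance to the regression function.

\subsection{Learnability in Both Worlds}

Let $\Aexp$ return $f_j$ for the largest $j$ such that $z_j$ is observed, and $f_\infty$ if there is no such $j$. It never has positive excess risk under $P_\infty$. Under $P_{j,\omega}$, it does so with probability at most $(1-\omega2^{1-j})^n$.

Let $\Amini$ return $f_L$, where $L$ is the largest index such that $x_L$ or $z_L$ is observed ($L=1$ if there is none). Under $P_{j,\omega}$, its excess risk is zero when $I_{\max}\ge j$. In every other case, $L=I_{\max}$ and $f_L$ equals the regression function on $x_1,\dots,x_{L-1}$, so the excess risk is at most $2^{1-I_{\max}}$. For $u\in(0,1]$ we have $\PP(2^{1-I}\le u)\ge u/2$. Hence the excess risk exceeds $u$ with probability at most $(1-u/2)^n\le e^{-nu/2}$, and it never exceeds $1$. This proves part 1.

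\subsection{Lower Bounds for Any Learner}

Fix $\cA$, $n$, and $j$. Let $B$ be the set of samples $S$ with $|\cA(S)(x_j)-y_j|\ge\gamma/2$. The point $x_j$ has mass at least $2^{-j}$ under both $P_\infty$ and $P_{j,\omega}$, so
\begin{equation}\label{eq:test}
\cE_{P_\infty}(\cA(S))\ge\gamma^22^{-j-2}\ \text{ on }B,
\qquad
\cE_{P_{j,\omega}}(\cA(S))\ge\gamma^22^{-j-2}\ \text{ on }B^c .
\end{equation}

\paragraph{Part 2.}
The samples from $P_\infty$ and $P_{j,1/2}$ coincide when $I_{\max}<j$. Therefore,
\[
\max\big\{P_\infty^n(B),\,P_{j,1/2}^n(B^c)\big\}\ge\tfrac12(1-2^{1-j})^n .
\]
Taking $j=2$ gives the first claim, since one of the two distributions attains the maximum for infinitely many $n$. For the second claim, let $m=\min\{1,\log(1/(2\delta))/n\}$ and choose $j$ with $m/8<2^{-j}\le m/4$. The excess risk in \eqref{eq:test} then exceeds $\gamma^2m/32$, and the maximum is at least $\frac12(1-m/2)^n>\frac12e^{-nm}\ge\delta$.

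\paragraph{Part 3.}
Choose $j$ with $1/(4\varphi)\le2^{-j}<1/(2\varphi)$, so that the excess risk in \eqref{eq:test} is at least $\gamma^2/(16\varphi)$. If $P_{j,0}^n(B)<1/2$, then $P_{j,\omega}^n(B^c)>1/2$ for small $\omega>0$, because this probability is a polynomial in $\omega$. This is the second alternative.

Suppose instead that $P_{j,0}^n(B)\ge1/2$, and take expectations under $P_{j,0}^n$. Let $N$ count the observations equal to $(x_j,f_j(x_j))$. Then $\EE[N\mid B]\le2\,\EE N=4n2^{-j}\le2n/\varphi$. The mass of this atom under $P_\infty$ is at least $\eps/2$ times its mass under $P_{j,0}$, and every other atom of $P_{j,0}$ has the same mass under both. By Jensen's inequality,
\[
P_\infty^n(B)\ge\EE\big[\mathbf 1_B(\eps/2)^N\big]\ge\tfrac12(\eps/2)^{\EE[N\mid B]}\ge\tfrac12(\eps/2)^{2n/\varphi},
\]
which is the first alternative. \qed

\section{Proof of Theorem~\ref{thm:qbob}}\label{app:qbob}

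We first deduce the theorem from a statement about two fixed functions, and then prove that statement.

\begin{lemma}\label{lem:two}
Fix $f_0,f_1\in\cM$ and $w\in\RR$, and put $f_s=(1-s)f_0+sf_1$. Let $\shat$ minimize $\Psihat(1-s,s)+ws$ over $[0,1]$, where $\Psihat$ is the objective \eqref{eq:Q} for the dictionary $(f_0,f_1)$. For every $t\ge0$,
\[
\PP\big(\cR_P(f_{\shat})-\cR_P(f_0)>t\big)\le e^{-n(t+w)/16}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:qbob}]
Condition on $\rS'$, and let $w\ge0$ be as in \eqref{eq:qbob}. Lemma~\ref{lem:two} with $(f_0,f_1)=(\fexp,\fmini)$ and $t=0$ shows that $\cR_P(\Qbob)>\cR_P(\fexp)$ with probability at most $(\pimini/\piexp)^{\beta/16}$. Adding the failure probability of $\Aexp$ proves part 1.

Exchanging the two functions replaces $w$ by $-w$. With $t=w+16\log(2/\delta)/n$, the lemma shows that $\cR_P(\Qbob)>\cR_P(\fmini)+t$ with probability at most $\delta/2$. Together with \eqref{eq:mini} at level $\delta/2$, this proves part 2.
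\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
As in \cite[Appendix~F]{hrw}, we test the empirical derivative at one deterministic point. Put $g=f_1-f_0$, $d^2=Pg^2$, and
\[
W_s=g\Big(f_s+\frac{f_1+f_0}{2}-2Y\Big).
\]
Then $|W_s|\le2|g|$, and $W_s=W_0+sg^2$ is nondecreasing in $s$. Expanding as in \eqref{eq:segment} shows that the objective has derivative $P_nW_s+w$, and that
\[
\cR_P(f_s)-\cR_P(f_0)=s\big(PW_s-d^2/2\big).
\]
Let $s_0$ be the smallest $s\in[0,1]$ with $PW_s-d^2/2\ge t$. If there is none, the event in the lemma is empty. Otherwise, on that event we have $\shat>0$ and $\shat\ge s_0$. The derivative at a positive minimizer is at most zero, so $P_nW_{s_0}\le P_nW_{\shat}\le-w$. Hence $(P-P_n)W_{s_0}-d^2/2\ge t+w$. Since $s_0$ does not depend on the sample, Lemma~\ref{lem:chernoff} with $u=t+w$ gives the claim.
\end{proof}

\end{document}
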